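# Smoothed error bounds for nonexpansive mixed quasivariational inequalities in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

Error bounds for the merit functions of a mixed quasivariational inequality usually rest on strong monotonicity or on a strict contraction. We show that in $\mathbb R^n$ it is enough, for most data, that the fixed-point map be nonexpansive in some norm. Shift the map by a vector drawn uniformly from a ball of radius $\sigma$, and suppose that every shifted map has a fixed point in a given ball of radius $D$. Then, with probability at least $1-\delta$, the fixed point is unique and, within distance $2D$ of it, the error is at most $O(n^4D/(\sigma\delta))$ times the residual. The implied constant is absolute, and the same result holds for every $m$-accretive operator. We deduce global error bounds for three merit functions when the constraint sets are uniformly bounded, and linear convergence of fixed-point iterations at a rate polynomial in $n$, $D/\sigma$ and $1/\delta$. The dependence of the error bound on $D/\sigma$ and $\delta$ is optimal, and the Lipschitz constant $1$ cannot be replaced by $1+\varepsilon$.

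## 1. Introduction

Mixed quasivariational inequalities describe equilibria in which the constraints or the nonsmooth costs depend on the unknown. The resolvent turns such an inequality into a fixed-point equation. The natural residual of this equation, the regularized merit function [11] and the D-merit function [21] can all be evaluated without knowing a solution. Their usefulness, for stopping an iteration or for proving its rate, depends on an error bound with a moderate constant.

Our starting point is [18], where error bounds for these three functions are studied under strong monotonicity, with a skew-symmetric bifunction. Two features of that paper suggest a different hypothesis. Its Remark 2.2 observes that expansivity is weaker than strong monotonicity, and its existence argument is a contraction estimate for the distance $\|g(u)-g(v)\|$. Neither property needs an inner product. This matters for the quasivariational inequalities of optimal switching and stochastic games. They are in general neither monotone nor skew-symmetric, but their fixed-point maps are nonexpansive in the maximum norm.

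A nonexpansive map need not satisfy a linear error bound. We therefore ask, in the spirit of smoothed analysis [19], whether it satisfies a good one when the data contain a little noise.

The closest earlier results are of two kinds. The first kind is qualitative. Mignot's theorem [15] gives differentiability of the inverse of a maximal monotone operator at almost every point of its domain. Drusvyatskiy, Ioffe and Lewis [10] prove generic strong regularity for semi-algebraic problems. Akian, Gaubert and Hochart [2], and Hochart [12] by means of accretive operators, prove generic uniqueness of the bias of a stochastic game. These results do not estimate the constant.

The second kind gives polynomial bounds for particular polyhedral problems with random data. Examples are matrix games [4], linear programs [22], and deterministic mean-payoff and discounted games on ergodic graphs [14].

For general nonexpansive maps in the maximum norm, Chen, Li and Yannakakis [6] find a point of residual $\varepsilon$ with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$. Their method is not known to run in polynomial time, and in the worst case a small residual does not imply proximity to a fixed point.

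In this paper we prove a polynomial smoothed error bound for every $m$-accretive operator, in every norm on $\mathbb R^n$, provided that the perturbed problems have solutions in a bounded set (Theorem 3.1). No smoothness, polyhedrality or order preservation is assumed. To our knowledge, no such bound was known even for nonexpansive maps in the maximum norm. We also determine the optimal order of the mean local constant (Theorem 3.3). We then treat merit functions, iterative methods and stochastic games with bounded bias.

The proof has two main steps. First, the norm of the derivative of the solution map is bounded by a determinant, which can be integrated as a volume. This controls typical perturbations, but an error bound must also control the worst one, which may lie in a cone of exponentially small measure. For this we show that a point with a bad perturbation nearly touches a ball consisting entirely of atypical points. Such balls can be enlarged slightly without much increase in their total volume.

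## 2. Formulations and basic facts

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm of $\mathbb R^n$, and $\operatorname{vol}$ for Lebesgue measure. Throughout, $\|\cdot\|$ is an **arbitrary** norm on $\mathbb R^n$, or the induced norm on matrices. Its open and closed balls are $B(c,r)$ and $\bar B(c,r)$.

Let $T,g:\mathbb R^n\to\mathbb R^n$, where
$$\gamma\|u-v\|\le\|g(u)-g(v)\|\le\beta\|u-v\|,\qquad \forall u,v,$$
for some $\gamma,\beta>0$. The range of $g$ is closed, and it is open by invariance of domain, so $g$ is a bijection. Let $\varphi(\cdot,x)$ be proper, convex and lower semicontinuous for each $x$. The general mixed quasivariational inequality asks for $u$ with $\varphi(g(u),g(u))<\infty$ and
$$\langle Tu,g(v)-g(u)\rangle+\varphi(g(v),g(u))-\varphi(g(u),g(u))\ge0,\qquad\forall v\in\mathbb R^n.\tag{2.1}$$

Fix $\rho>0$, put $J_{\varphi(x)}=(I+\rho\,\partial\varphi(\cdot,x))^{-1}$, and define
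$$S(u)=J_{\varphi(g(u))}[g(u)-\rho Tu],\qquad R(u)=g(u)-S(u).\tag{2.2}$$
Inequality (2.1) says that $-Tu$ is a subgradient of $\varphi(\cdot,g(u))$ at $g(u)$. It is therefore equivalent to $R(u)=0$.

**Definition 2.1.** Problem (2.1) is *nonexpansive* if
$$\|S(u)-S(v)\|\le\|g(u)-g(v)\|,\qquad\forall u,v.$$

We note two special cases with $g=I$. If $\varphi=0$ and $T=(I-N)/\rho$, then $S=N$. Thus every nonexpansive map $N$ of $\mathbb R^n$ occurs.

If $\varphi(\cdot,x)$ is the indicator of a nonempty box $\{y:a(x)\le y\le b(x)\}$, then $S_i(x)$ is the median of $a_i(x)$, $x_i-\rho T_i(x)$ and $b_i(x)$. The problem is nonexpansive in the maximum norm whenever $a$, $b$ and $I-\rho T$ are. For a continuously differentiable $T$, the last condition holds if $\sum_{j\ne i}|\partial_jT_i|\le\partial_iT_i\le1/\rho$ for all $i$. The switching obstacles $b_i(x)=\min_{j\ne i}(c_{ij}+x_j)$ are nonexpansive, and so are their truncations to a bounded interval.

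For $q\in\mathbb R^n$, the *perturbed problem* is (2.1) with the data
$$T_qu=Tu-q/\rho,\qquad\varphi_q(y,x)=\varphi(y-q,x).\tag{2.3}$$
Since $J_{\varphi_q(x)}(w)=q+J_{\varphi(x)}(w-q)$, its fixed-point map is $S+q$ and its residual is $R_q=R-q$.

To define the other merit functions, write $x=g(u)$ and
$$\omega_\mu(u)=\min_y\Big\{\langle Tu,y-x\rangle+\varphi(y,x)+\frac1{2\mu}|y-x|^2\Big\}.$$
The regularized merit function is $M_\rho(u)=\varphi(x,x)-\omega_\rho(u)$. For $\mu>\rho$, the D-merit function is $M_{\rho,\mu}=\omega_\rho-\omega_\mu$. Here the second argument of $\varphi$ is held at $x$, unlike in [18, (3.15)], so that the minimizer in $\omega_\rho$ is $S(u)$. Both functions vanish at solutions, and
$$M_\rho(u)\ge\frac1{2\rho}|R(u)|^2,\qquad M_{\rho,\mu}(u)\ge\frac{\mu-\rho}{2\rho\mu}|R(u)|^2.\tag{2.4}$$
The first inequality follows from strong convexity. The second follows by using $y=S(u)$ in $\omega_\mu$.

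It is convenient to prove the main theorem for a larger class of operators.

**Definition 2.2** (see [13]). A set-valued operator $A$ on $\mathbb R^n$ is *accretive* if
$$\|q-q'+s(x-x')\|\ge s\|x-x'\|\qquad\text{for all }q\in Ax,\ q'\in Ax',\ s>0.\tag{2.5}$$
It is *$m$-accretive* if, in addition, $A+sI$ is onto for every $s>0$.

**Remark 2.3.** If $N:\mathbb R^n\to\mathbb R^n$ is nonexpansive, then $I-N$ is $m$-accretive, by the triangle inequality and Banach's fixed-point theorem. For the Euclidean norm, (2.5) is monotonicity. In particular, it holds for $x\mapsto Tg^{-1}(x)+\partial\varphi(\cdot,x)(x)$ when $T$ is $g$-monotone and $\varphi$ is skew-symmetric, as in [18].

**Definition 2.4.** Fix $x_0\in\mathbb R^n$ and $D>0$. A point $q$ is *$\kappa$-regular* for $A$ if there is $\bar x\in\bar B(x_0,D)$ such that
$$\min\{\|x-\bar x\|,\,2D\}\le\kappa\|p-q\|\qquad\text{for all }x\text{ and all }p\in Ax.\tag{2.6}$$

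The $\kappa$-regular points form a closed set, because $\bar B(x_0,D)$ is compact. If $q$ is $\kappa$-regular and $A^{-1}q\neq\emptyset$, then taking $p=q$ gives $A^{-1}q=\{\bar x\}$.

From now on, $\Omega$ is a bounded open convex set containing a ball $B(q_0,\sigma)$. Put $\Omega_r=\{q:B(q,r)\subset\Omega\}$. For $r>0$,
$$\operatorname{vol}(\Omega+\bar B(0,r))\le\Big(1+\frac r\sigma\Big)^n\operatorname{vol}\Omega,\qquad \operatorname{vol}(\Omega\setminus\Omega_r)\le\frac{nr}{\sigma}\operatorname{vol}\Omega.\tag{2.7}$$
Indeed, take $q_0=0$. Convexity gives $\Omega+\bar B(0,r)\subset(1+r/\sigma)\Omega$, and $(1-r/\sigma)\Omega\subset\Omega_r$ when $r<\sigma$. The second inequality is trivial when $r\ge\sigma$.

We need four lemmas. The first bounds an operator norm by a determinant, with no loss depending on the dimension or the norm. Its proof cancels poles by a Blaschke product, a device familiar from resolvent estimates [8, 16].

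**Lemma 2.5.** *Let $H$ be a real $n\times n$ matrix such that*
$$\|v+sHv\|\ge s\|Hv\|,\qquad\forall v\in\mathbb R^n,\ s>0.\tag{2.8}$$
*Then*
$$\|H\|\le\frac2s\det(I+sH),\qquad\forall s>0.$$

*Proof.* By (2.8), $I+tH$ is invertible for every $t>0$, and $H_t=H(I+tH)^{-1}$ satisfies $\|H_t\|\le1/t$. For complex $z$ we have
$$I+zH=(I+tH)\big(I-(t-z)H_t\big).$$
Hence $I+zH$ is invertible when $|t-z|<t$, and
$$H(I+zH)^{-1}=\sum_{k\ge0}(t-z)^kH_t^{k+1}.$$

Let $v$ be a real unit vector and $\ell$ a real linear functional of norm one, extended complex-linearly. The series gives
$$|\ell(H(I+zH)^{-1}v)|\le\frac1{t-|t-z|}.$$
Let $t\to\infty$. We find that the real polynomial $P(z)=\det(I+zH)$ has no zero in $\operatorname{Re}z>0$, and that
$$|\ell(H(I+zH)^{-1}v)|\le\frac1{\operatorname{Re}z},\qquad\operatorname{Re}z>0.\tag{2.9}$$
In particular $P(s)>0$ for $s>0$, since $P(0)=1$.

Fix $s>0$ and consider the rational function
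$$\psi(z)=\frac{\ell\big(H\operatorname{adj}(I+zH)\,v\big)}{P(s-z)}.$$
It has no pole in the half-plane $\operatorname{Re}z\le s/2$. On the boundary line, $s-z=\bar z$, so $|P(s-z)|=|P(z)|$. By (2.9), $|\psi|\le2/s$ on that line.

A rational function that is bounded on a line is finite at infinity. The maximum principle therefore gives $|\psi(0)|\le2/s$. Since $\psi(0)=\ell(Hv)/P(s)$, taking the supremum over $v$ and $\ell$ completes the proof. $\square$

The determinant can be integrated by the area formula. For monotone maps, area estimates of this type are used in [3].

**Lemma 2.6.** *Let $h:\mathbb R^n\to\mathbb R^n$ be Lipschitz and let $G\subset\Omega$ be measurable. Suppose that $\|h\|\le D_1$ on $G$, where $D_1>0$, and that*
$$\|q-q'+s(h(q)-h(q'))\|\ge s\|h(q)-h(q')\|\tag{2.10}$$
*for all $q,q'\in G$ and $s>0$. Then*
$$\int_G\|h'(q)\|\,dq\le\frac{2e\,nD_1}{\sigma}\operatorname{vol}\Omega.$$

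*Proof.* Almost every $q\in G$ is a density point of $G$ at which $h$ is differentiable. At such a point, for each $v$, the set $G$ contains points $q+\tau v+o(\tau)$ as $\tau\downarrow0$. Hence (2.10) shows that $h'(q)$ satisfies (2.8).

By (2.10), $I+sh$ is injective on $G$. Lemma 2.5, the area formula and (2.7) give
$$\int_G\|h'\|\le\frac2s\int_G\det(I+sh')=\frac2s\operatorname{vol}\big((I+sh)(G)\big)\le\frac2s\Big(1+\frac{sD_1}\sigma\Big)^n\operatorname{vol}\Omega.$$
Take $s=\sigma/(nD_1)$. $\square$

The next lemma is the usual Lipschitz truncation [1], with a constant linear in $n$. To avoid the exponential loss of a covering argument, we follow Stein and Strömberg [20] and use Hopf's maximal ergodic theorem in the following form (see also [9, Chapter VIII]). Let $\xi$ be a standard Gaussian vector and let $0\le f\in L^1(\mathbb R^n)$. Put
$$P_\theta f(z)=\mathbb E f(z+\sqrt\theta\,\xi),\qquad f^*=\sup_{t>0}\frac1t\int_0^tP_\theta f\,d\theta.$$
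Then
$$\operatorname{vol}\{f^*>\lambda\}\le\frac1\lambda\int f,\qquad\lambda>0.\tag{2.11}$$

**Lemma 2.7.** *Let $w:\mathbb R^n\to\mathbb R^n$ be Lipschitz with compact support, and let $L>0$. There is a measurable set $Z$ with*
$$\operatorname{vol}Z\le\frac{5n}{L}\int\|w'\|$$
*such that $w$ is $L$-Lipschitz on $\mathbb R^n\setminus Z$.*

*Proof.* The statement is invariant under linear changes of coordinates. By John's theorem [5], we may assume $|v|\le\|v\|\le\sqrt n\,|v|$ for all $v$. Put $f=\|w'\|$ and $a=1+1/n$. Since $a^{n/2}\le\sqrt e$ and $\sup_{r\ge0}re^{-r^2/(2(n+1))}=\sqrt{(n+1)/e}$, we have
$$|v|\,e^{-|v|^2/2}\le\sqrt{n+1}\;a^{-n/2}e^{-|v|^2/(2a)}.$$
Integrating along rays, we obtain, for every $z$ and $r>0$,
$$\begin{aligned}\mathbb E\|w(z+r\xi)-w(z)\|&\le\int_0^r\mathbb E\big[\|\xi\|f(z+\tau\xi)\big]\,d\tau\\&\le\sqrt{n(n+1)}\int_0^rP_{a\tau^2}f(z)\,d\tau\le\sqrt2\,n\,r f^*(z).\end{aligned}\tag{2.12}$$
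For the last step, substitute $\theta=a\tau^2$. The resulting weight in $\theta$ is decreasing and has total mass $r$, so the integral is at most $rf^*(z)$.

Let $\lambda=L/(5n)$ and $Z=\{f^*>\lambda\}$. The bound on $\operatorname{vol}Z$ is (2.11). Take distinct $z,z'\notin Z$ and put $r=\|z-z'\|$. Let $\pi_0$ be the pointwise minimum of the densities of $z+r\xi$ and $z'+r\xi$. Since $|z-z'|\le r$,
$$\int\pi_0\ge\mathbb P(|\xi_1|\ge1/2)>3/5.$$
Integrate the inequality $\|w(z)-w(z')\|\le\|w(y)-w(z)\|+\|w(y)-w(z')\|$ against $\pi_0(y)\,dy$ and use (2.12). This gives
$$\|w(z)-w(z')\|\le\tfrac53\cdot2\sqrt2\,n\lambda r\le5n\lambda r=L\|z-z'\|.\qquad\square$$

The last lemma is a variant of Kneser's inequality for parallel sets [23]. We include its short proof.

**Lemma 2.8.** *For any family of open balls and any $0<\theta<1$,*
$$\operatorname{vol}\bigcup_iB(c_i,\theta r_i)\ge\theta^n\operatorname{vol}\bigcup_iB(c_i,r_i).$$

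*Proof.* By the Lindelöf property and monotone convergence, it suffices to treat a finite family. Assign each point $z$ of $\bigcup_iB(c_i,r_i)$ to the least index $i$ that minimizes $\|z-c_i\|-r_i$. This partitions the union into Borel sets $V_i\subset B(c_i,r_i)$.

Move $z\in V_i$ to $z'=c_i+\theta(z-c_i)$. Its distance to $c_i$ decreases by exactly $\|z-z'\|$, and its distance to any other center decreases by at most that amount. Hence $z'\in V_i\cap B(c_i,\theta r_i)$. The sets $c_i+\theta(V_i-c_i)$ are therefore disjoint subsets of the smaller union, and their volumes are $\theta^n\operatorname{vol}V_i$. $\square$

## 3. Main results

We first prove the error bound for $m$-accretive operators and then return to problem (2.1). Put $C=12600$. We have not tried to optimize this number.

**Theorem 3.1.** *Let $A$ be $m$-accretive for a norm on $\mathbb R^n$. Let $\Omega$ be a bounded open convex set containing a ball of radius $\sigma$. Suppose that $A^{-1}q$ meets $\bar B(x_0,D)$ for every $q\in\Omega$. If $q$ is uniformly distributed on $\Omega$, then*
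$$\mathbb P(q\text{ is not }\kappa\text{-regular})\le\frac{Cn^4D}{\sigma\kappa},\qquad\forall\kappa>0.\tag{3.1}$$
*In particular, for $0<\delta<1$, with probability at least $1-\delta$ the inclusion $q\in Ax$ has a unique solution $\bar x$, and*
$$\min\{\|x-\bar x\|,2D\}\le\frac{Cn^4D}{\sigma\delta}\operatorname{dist}(q,Ax),\qquad\forall x\in\mathbb R^n.$$

*Proof.* We may take $x_0=0$.

(a) *Regularization.* Fix $t>0$ and let $h=h_t=(A+tI)^{-1}$. By (2.5), $h$ is single-valued and $(1/t)$-Lipschitz on $\mathbb R^n$. Applying (2.5) with $s+t$ in place of $s$ shows that (2.10) holds for all $q,q'\in\mathbb R^n$.

If $q\in A\hat x$ with $\|\hat x\|\le D$, then $h(q+t\hat x)=\hat x$, so $\|h(q)-\hat x\|\le D$. Thus $\|h\|\le2D$ on $\Omega$.

Let $E_t$ be the open set of all $q\in\Omega$ for which some $q'\in\mathbb R^n$ satisfies
$$\min\{\|h(q')-h(q)\|,2D\}>\kappa\|q'-q\|.\tag{3.2}$$
We bound its volume independently of $t$. Put
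$$\varepsilon=\frac{40nD}{\kappa},\qquad L=\frac{\kappa}{64n^2},\qquad s=\frac{4n}{\kappa}.$$

(b) *A large set on which $h$ is $L$-Lipschitz.* Let
$$\chi=\min\{1,\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega)/\varepsilon\},\qquad w=\chi h.$$
The derivative of $\chi$ has norm at most $1/\varepsilon$ and vanishes almost everywhere outside $\Omega\setminus\Omega_\varepsilon$. By Lemma 2.6 and (2.7),
$$\int\|w'\|\le\int_\Omega\|h'\|+\frac{2D}{\varepsilon}\operatorname{vol}(\Omega\setminus\Omega_\varepsilon)\le(4e+2)\frac{nD}\sigma\operatorname{vol}\Omega\le\frac{13nD}{\sigma}\operatorname{vol}\Omega.$$
Take $Z$ from Lemma 2.7 and put $\Gamma=\Omega_\varepsilon\setminus Z$. On $\Gamma$ the map $h$ equals $w$, so it is $L$-Lipschitz there. Moreover,
$$\operatorname{vol}(\Omega\setminus\Gamma)\le(40n^2+4160n^4)\frac{D}{\sigma\kappa}\operatorname{vol}\Omega\le\frac{4200n^4D}{\sigma\kappa}\operatorname{vol}\Omega.\tag{3.3}$$

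(c) *Each point of $E_t\cap\Gamma$ nearly touches a ball that avoids $\Gamma$.* Let $q\in E_t\cap\Gamma$, choose $q'$ as in (3.2), and put $d=h(q')-h(q)\ne0$. Since $\|q'-q\|<2D/\kappa<\varepsilon$, we have $q'\in\Omega$. Hence $\|d\|\le4D$. Define
$$c=q'+sd,\qquad r=\Big(1+\frac1{4n}\Big)s\|d\|\le\frac\varepsilon2.$$
By (3.2), $\|q'-q\|<\|d\|/\kappa=s\|d\|/(4n)$. Consequently,
$$q\in B(c,r)\subset B(q,2r)\subset\Omega.$$

Let $z\in\Gamma\cap B(c,r)$ and put $b=h(q)-h(z)$. Then $\|b\|\le2Lr$ and $h(q')-h(z)=d+b$. Applying (2.10) to the pair $q',z$, we get
$$\begin{aligned}\|c-z\|&\ge\|q'-z+s(d+b)\|-s\|b\|\\&\ge s\|d+b\|-s\|b\|\\&\ge s\|d\|-4sLr\ \ge\ \Big(1-\frac1{2n}\Big)r.\end{aligned}$$
The last step uses $s\|d\|\ge(1-\frac1{4n})r$ and $4sL=\frac1{4n}$. With $\theta=1-\frac1{2n}$, we have shown that
$$B(c,\theta r)\subset\Omega\setminus\Gamma.$$

As $q$ varies, the balls $B(c,r)$ cover $E_t\cap\Gamma$. Since $\theta^n\ge1/2$, Lemma 2.8 gives $\operatorname{vol}(E_t\cap\Gamma)\le2\operatorname{vol}(\Omega\setminus\Gamma)$. Together with (3.3), this yields
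$$\operatorname{vol}E_t\le3\operatorname{vol}(\Omega\setminus\Gamma)\le\frac{Cn^4D}{\sigma\kappa}\operatorname{vol}\Omega.\tag{3.4}$$

(d) *Passage to the limit.* By Fatou's lemma, the set of points that belong to $E_{1/k}$ for all large $k$ also satisfies the bound (3.4). Let $q\in\Omega$ lie outside this set, and choose $\bar x\in A^{-1}q$ with $\|\bar x\|\le D$.

If $p\in Ax$, then $h_t(p+tx)=x$. Along a sequence $t\to0$ with $q\notin E_t$, we therefore have
$$\min\{\|x-h_t(q)\|,2D\}\le\kappa\|p+tx-q\|\qquad\text{whenever }p\in Ax.$$
The choice $(x,p)=(\bar x,q)$ shows that $h_t(q)\to\bar x$ along this sequence. Passing to the limit for an arbitrary pair gives (2.6). Thus $q$ is $\kappa$-regular. $\square$

**Remark 3.2.** The right side of (3.1) is linear in $1/\sigma$, so the bound passes to mixtures of uniform distributions. For example, a Gaussian vector with covariance $\sigma^2I$ is uniform on a Euclidean ball of random radius $\sigma Y$, where $Y^2$ is chi-squared with $n+2$ degrees of freedom. Here $\mathbb E\,Y^{-1}\le(\mathbb E\,Y^{-2})^{1/2}=n^{-1/2}$. Suppose that $|\cdot|\le c_0\|\cdot\|$ and that $A^{-1}q$ meets $\bar B(x_0,D)$ for every $q\in\mathbb R^n$. Then such a Gaussian vector, with any mean, fails to be $\kappa$-regular with probability at most $Cc_0n^{7/2}D/(\sigma\kappa)$.

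For the local constant we can give the optimal order in the dimension. The following result is a quantitative form of Mignot's theorem for an arbitrary norm.

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, for almost every $q\in\Omega$ the solution $\bar x(q)$ is unique, and there is a matrix $H(q)$ such that*
$$x=\bar x(q)+H(q)(p-q)+o(\|p-q\|)\qquad\text{as }p\to q,\tag{3.5}$$
*uniformly for $x\in A^{-1}p$. Moreover,*
$$\mathbb E\,\|H(q)\|\le\frac{2e\,nD}{\sigma}.\tag{3.6}$$

*Proof.* Take $x_0=0$, and let $G_k$ be the set of $k$-regular points of $\Omega$. By Theorem 3.1, these sets increase to a set of full measure. By (2.6), the solution map is $k$-Lipschitz on $G_k$. Extend it coordinatewise to a Lipschitz map $h$ on $\mathbb R^n$.

Let $q\in G_k$ be a density point at which $h$ is differentiable. As $p\to q$, choose $p'\in G_k$ with $\|p'-p\|=o(\|p-q\|)$. Applying (2.6) at $p'$ gives $\|x-h(p')\|=o(\|p-q\|)$ for all $x\in A^{-1}p$. This proves (3.5) with $H(q)=h'(q)$.

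Since $A^{-1}p\ne\emptyset$ on $\Omega$, relation (3.5) determines $H(q)$ independently of $k$. Apply Lemma 2.6 with $G=G_k$ and $D_1=D$, and let $k\to\infty$. $\square$

We now obtain error bounds of the kind considered in [18, Theorems 3.2, 3.5 and 3.7]. Neither monotonicity nor skew-symmetry is assumed.

**Theorem 3.4.** *Let problem (2.1) be nonexpansive, and suppose that $\operatorname{dom}\varphi(\cdot,x)\subset\bar B(x_0,D_0)$ for every $x$. Let $q$ be uniform on $B(0,\sigma)$, let $0<\delta<1$, and put*
$$K=\frac1\gamma\Big(1+\frac{Cn^4(D_0+\sigma)}{\sigma\delta}\Big).$$
*With probability at least $1-\delta$, the perturbed problem (2.3) has a unique solution $\bar u$, and*
$$\frac1{2\beta}\|R_q(u)\|\le\|u-\bar u\|\le K\|R_q(u)\|,\qquad\forall u\in\mathbb R^n.\tag{3.7}$$
*On the same event, if $\|\cdot\|\le c_1|\cdot|$ and $\mu>\rho$, the merit functions of the perturbed problem satisfy, for all $u$,*
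$$\|u-\bar u\|^2\le2\rho\,c_1^2K^2M_\rho(u),\qquad\|u-\bar u\|^2\le\frac{2\rho\mu}{\mu-\rho}\,c_1^2K^2M_{\rho,\mu}(u).\tag{3.8}$$

*Proof.* The map $N=S\circ g^{-1}$ is nonexpansive and takes its values in $\bar B(x_0,D_0)$. Put $D=D_0+\sigma$. For $\|q\|<\sigma$, the map $N+q$ has a fixed point in $\bar B(x_0,D)$ by Brouwer's theorem. Thus Theorem 3.1 applies to $A=I-N$.

Let $\kappa=Cn^4D/(\sigma\delta)$, let $q$ be $\kappa$-regular, and put $\bar u=g^{-1}(\bar x)$. For $x=g(u)$ we have $Ax-q=R_q(u)$. Since $N(x)+q$ and $\bar x$ both lie in $\bar B(x_0,D)$, we also have $\|x-\bar x\|\le\|R_q(u)\|+2D$. Hence, by (2.6),
$$\gamma\|u-\bar u\|\le\|x-\bar x\|\le\|R_q(u)\|+\min\{\|x-\bar x\|,2D\}\le(1+\kappa)\|R_q(u)\|.$$
In the other direction, $\|R_q(u)\|\le2\|x-\bar x\|\le2\beta\|u-\bar u\|$. This proves (3.7), and (3.8) follows from (2.4). $\square$

The shift of the bifunction in (2.3) cannot be omitted. For $n=1$ and $g=I$, let $\varphi(\cdot,x)$ be the indicator of the point of $[-1,1]$ nearest to $x$. Then every point of $[-1,1]$ is a solution, whatever $T$ may be.

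We next consider iterative methods. Neither method below uses the norm in its steps. For problem (2.1), one evaluation of $N=S\circ g^{-1}$ consists of an inversion of $g$, an evaluation of $T$ and a resolvent.

**Theorem 3.5.** *Let $N:\mathbb R^n\to\mathbb R^n$ be nonexpansive in some norm, and let $\Omega$ be as in Theorem 3.1. Suppose that $N_q=N+q$ has a fixed point in $\bar B(x_0,D)$ for every $q\in\Omega$. Let $q$ be uniform on $\Omega$ and put $\kappa=Cn^4D/(\sigma\delta)$. With probability at least $1-\delta$, the fixed point $\bar x$ is unique and the following statements hold for every $j\ge1$.*

*(i) The iteration $x_{k+1}=\frac12(x_k+N_qx_k)$ satisfies $\|x_k-\bar x\|\le2^{-j}D$ for all $k\ge j\lceil21\kappa^2\rceil$.*

*(ii) Let one cycle replace a point $a$ by $z_{\lceil16\kappa\rceil}$, where*
$$z_0=a,\qquad z_k=\alpha_ka+(1-\alpha_k)N_qz_{k-1},\qquad\alpha_k=\frac2{k+2}.$$
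*After $j$ cycles started at $x_0$, the error is at most $2^{-j}D$. Thus an error $\varepsilon\le D/2$ is reached with*
$$O\Big(\frac{n^4D}{\sigma\delta}\log\frac D\varepsilon\Big)$$
*evaluations of $N$ and $O(n)$ further arithmetic operations per evaluation.*

*Proof.* By Theorem 3.1, we may assume that $q$ is $\kappa$-regular for $I-N$. Let the current point $a$ have error $\eta=\|a-\bar x\|\le D$. The map $N_q$ and both iterations preserve $\bar B(\bar x,\eta)$. On this ball, (2.6) reads
$$\|z-\bar x\|\le\kappa\|z-N_qz\|.\tag{3.9}$$

(i) We use the theorem of Cominetti, Soto and Vaisman [7]. For a nonexpansive self-map of a convex set of diameter $d$ in any normed space, the residual after $k$ averaged steps with weight $1/2$ is at most $2d/\sqrt{\pi k}$. Here $d=2\eta$. By (3.9), the error is halved once $k\ge64\kappa^2/\pi$, and $64/\pi<21$.

(ii) We use the estimate of Sabach and Shtern [17] for Halpern's iteration, whose proof is short. Put $d_k=\|z_k-z_{k-1}\|$. For $k\ge1$,
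$$z_{k+1}-z_k=(1-\alpha_{k+1})(N_qz_k-N_qz_{k-1})+(\alpha_k-\alpha_{k+1})(N_qz_{k-1}-a).$$
Hence
$$d_{k+1}\le\frac{k+1}{k+3}\,d_k+\frac{4\eta}{(k+2)(k+3)}.$$
Since $d_1\le2\eta/3$, induction gives $d_k\le4\eta/(k+2)$. Therefore
$$\|z_k-N_qz_k\|\le d_{k+1}+2\eta\,\alpha_{k+1}\le\frac{8\eta}{k+3}.$$
By (3.9), each cycle halves the error.

Finally, $I-N$ is $2$-Lipschitz and maps $\bar B(x_0,D)$ onto a set containing $\Omega$. Thus $\sigma\le2D$ and $\kappa\ge1$, so rounding does not affect the order of the count. $\square$

As a special case, consider a zero-sum stochastic game with $m\ge2$ states, in which the players may move simultaneously. Its Shapley operator $\Psi:\mathbb R^m\to\mathbb R^m$ preserves order and satisfies $\Psi(x+c\mathbf 1)=\Psi(x)+c\mathbf 1$. If $q_i$ is added to the rewards in state $i$, the ergodic equation becomes
$$\Psi(x)+q=x+\lambda\mathbf 1.\tag{3.10}$$
Here $\lambda$ is the mean payoff and $x$ is the bias. Write $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$.

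**Corollary 3.6.** *Suppose that (3.10) has a solution with $\operatorname{sp}(x)\le D$ for every $q\in(-\sigma,\sigma)^m$. Let $q$ be uniform on this cube and put $\kappa=Cm^4D/(\sigma\delta)$. With probability at least $1-\delta$, the bias $\bar x$ is unique up to an additive constant, and*
$$\min\{\operatorname{sp}(x-\bar x),2D\}\le\kappa\operatorname{sp}(\Psi(x)+q-x),\qquad\forall x.$$
*On this event, for $\varepsilon\le D/2$, a point with $\operatorname{sp}(x-\bar x)\le\varepsilon$ is found with $O(\kappa\log(D/\varepsilon))$ evaluations of $\Psi$.*

*Proof.* The function $\operatorname{sp}$ is a norm on $\mathbb R^m/\mathbb R\mathbf 1$, which has dimension $n=m-1$. The operator $\Psi$ induces a nonexpansive map of this space.

The class of $q$ has density proportional to $(2\sigma-\operatorname{sp}(q))_+$. It is therefore uniform on a ball whose random radius $r$ has density proportional to $r^n$ on $(0,2\sigma)$. Every class in such a ball has a representative in the cube, and
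$$\mathbb E\,r^{-1}=\frac{n+1}{2n\sigma}\le\frac1\sigma.$$
Averaging (3.1) over $r$ gives the error bound. The proof of Theorem 3.5(ii) gives the number of evaluations. $\square$

We close with two examples that show the limits of these results.

**Example 3.7.** Take the maximum norm, $\Omega=(-\sigma,\sigma)^n$ and $\lambda\ge nD/\sigma$. Let $A$ be the sum of $\lambda^{-1}I$ and the normal cone of $[-D,D]^n$. It acts coordinatewise by maximal monotone graphs, so it is $m$-accretive. The solution is the coordinatewise truncation of $\lambda q$ to $[-D,D]$.

If $|q_i|<D/\lambda$ for some $i$, then $\|H(q)\|=\lambda$ wherever $H(q)$ exists, and $q$ is not $\kappa$-regular for any $\kappa<\lambda$. This event has probability
$$1-\Big(1-\frac D{\sigma\lambda}\Big)^n\ge\frac{nD}{2\sigma\lambda}.$$
Hence (3.6) is optimal up to an absolute factor, and the linear dependence on $D/(\sigma\kappa)$ in (3.1) cannot be improved.

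**Example 3.8.** Let $0<\varepsilon\le1$ and $w(t)=\operatorname{dist}(t,2\mathbb Z)$. Define
$$N_1(x)=(1-\varepsilon)x_1,\qquad N_i(x)=(1-\varepsilon)x_i+2\varepsilon\,w(x_{i-1}),\quad 2\le i\le n.$$
This map is $(1+\varepsilon)$-Lipschitz in the maximum norm. The equation $x=N(x)+q$ has the unique solution
$$x_1=q_1/\varepsilon,\qquad x_i=2w(x_{i-1})+q_i/\varepsilon.$$
For $\|q\|<\sigma=\varepsilon$, the solution has norm at most $D=3$.

At every $q$, a sufficiently small change $\tau$ in $q_1$ changes $x_n$ by exactly $2^{n-1}|\tau|/\varepsilon$ in absolute value. Every error-bound constant is therefore at least $2^{n-1}D/(3\sigma)$. Thus no bound polynomial in $n$ and $D/\sigma$ holds for any Lipschitz constant greater than one, even when all the perturbed problems are uniquely solvable.

The best power of $n$ in Theorem 3.1 lies between $1$ and $4$, and we have not determined it. The bounds are polynomial in $D/\sigma$, which can itself be exponentially large. In particular, Corollary 3.6 gives polynomial complexity only for games whose bias is polynomially bounded relative to the noise.
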